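# STRUCTURAL IDENTIFICATION OF PARTIALLY OBSERVED LINEAR ACYCLIC MODELS WITHOUT INDEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin et al. (2024) identify the atomic units of a partially observed linear model, and the causal structure among them, assuming independent noise, enough pure children, and a restriction on overlapping units. We prove their conclusion without independence. Under a faithfulness condition that holds generically, it suffices that the noise terms be uncorrelated and that each have mean zero given any single measured variable it does not affect. We then give path conditions under which pure children, the overlap restriction and uncorrelatedness are also unnecessary. These conditions admit quadratically many latent variables, which is the best possible order in this model.

## CONTENTS

- A Related work
- B Model and identifiability
- C When the identifiability conditions are violated
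- D Details of identification algorithm
- E Illustration of the algorithm
- F Computational complexity of the algorithm
- G Proofs
- H Notations and Terms

## A Related work

Earlier methods for linear models can be grouped by the constraints they use.

1.) **(Uncorrelated noise) Covariance constraints.** Rank methods locate latent variables through pure children and leave a Markov equivalence class (Silva et al., 2006; Dong et al., 2024). Anandkumar et al. (2013) replace purity by graph expansion in layered models.

2.) **(Independent noise) Independence tests.** Jin et al. (2024) use the generalized independent noise (GIN) condition of Xie et al. (2020) to identify the partially observed linear non-Gaussian acyclic model, PO-LiNGAM. Li & Liu (2025) obtain polynomial time under a pure children assumption, and Li et al. (2025) replace pure children by homologous surrogates. Dai et al. (2022) describe the subspace of linear combinations independent of given variables. Our regression subspaces are the conditional-mean version of its orthogonal complement. The independences that these methods test can fail once a noise variance depends on a parent.

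3.) **(Independent noise) Overcomplete ICA and cumulants.** Adams et al. (2021) give necessary and sufficient conditions for a unique sparsest graph. Our Phase III adapts their bottleneck argument to sets of variables. Dai et al. (2026) characterize equivalence for arbitrary latent structure, and Cai & Hara (2026) treat latent confounders through cumulants. These results need independence to obtain the mixing matrix.

4.) **(Dependent noise) Mean independence.** The closest work is Mesters et al. (2026), who identify fully observed linear acyclic models under one-sided mean independence (LiMIAM). We take the idea of a one-sided restriction from them, but condition on measured variables instead of noise terms. Ribot et al. (2025) treat square mixing matrices, and Hu (2025) identifies factor loadings from three given blocks of measurements. Nonlinear functions of measured variables were used as instruments by Lewbel (1997).

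To our knowledge, no earlier result identifies an unknown directed structure among latent and measured variables from mean independence alone.

## B Model and identifiability

### B.1 Model

Let $\mathcal G$ be a DAG on $\mathbf V=\mathbf X\cup\mathbf L$, with $n$ measured variables $\mathbf X$. Every latent variable has a measured descendant. The ancestor set $\mathrm{An}(z)$ includes $z$. The *label* of a variable $u$ is
$$D(u)=\{z\in\mathbf X:u\in\mathrm{An}(z)\}.$$

The variables satisfy $\mathbf V=B\mathbf V+\varepsilon$, where $b_{cu}\ne0$ exactly when $u\to c$. Hence $\mathbf X=A\varepsilon$, where the mixing matrix $A$ consists of the measured rows of $(I-B)^{-1}$. Its column $a_u$ lists the total effects of $u$, vanishes outside $D(u)$, and satisfies
$$a_u=e_u+\sum_{c\in\mathrm{Ch}(u)}b_{cu}a_c. \tag{1}$$
Here $e_u$ is the coordinate vector if $u$ is measured and is zero otherwise. Write $\langle J\rangle=\operatorname{span}\{a_u:u\in J\}$, and write $\mathbb R^D$ for the vectors that vanish outside $D$.

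**Definition 1 (PO-LiMIAM).** The model is a *partially observed linear mean-independent acyclic model* if $\varepsilon$ is integrable and centered, and
$$\mathbb E[\varepsilon_u\mid X_z]=0\qquad\text{for all }z\in\mathbf X\setminus D(u). \tag{2}$$

Independent centered noise satisfies (2). So does
$$\varepsilon_u=\Big(1+\theta_uH+\sum_{p\in\mathrm{Pa}(u)}\theta_{up}V_p\Big)\eta_u, \tag{3}$$
where $H$ and the centered $\eta_u$ are independent and have all moments. This family has both shared volatility and parent-dependent variance.

**Definition 2 (Mean faithfulness).** The *regression subspace* of $z\in\mathbf X$ is
$$S_z=\{\mathbb E[\mathbf Xg(X_z)]:g\text{ bounded and measurable}\}.$$
By (2), $S_z\subseteq\langle\mathrm{An}(z)\rangle$. The model is *mean-faithful* if, for every $z$, equality holds and $A_{zu}\ne0$ for all $u\in\mathrm{An}(z)$.

The space $S_z$ depends only on the law of $\mathbf X$, and
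$$\omega\perp S_z\iff\mathbb E[\omega^\top\mathbf X\mid X_z]=0. \tag{4}$$

Consider an integrable law with characteristic function $\varphi$, and let $h$ be the germ of $\varphi'/\varphi$ at zero. Call the law *scale-finite* if the germs $h(c\,\cdot)$, $c>0$, span a finite-dimensional space. Gaussian and stable laws are examples.

**Proposition 1 (Mean faithfulness is generic).** *Fix any DAG.*

*(i) Fix independent, centered, nonconstant noise terms, at most one of them scale-finite. Then almost every $B$ is mean-faithful. A nonconstant law with all moments is scale-finite only if it is Gaussian.*

*(ii) Consider a family of PO-LiMIAMs whose noise moments are polynomials in $(B,\theta)$, such as (3). Suppose $\theta=0$ gives fixed independent nonconstant noise terms, at most one of them Gaussian. Then almost every $(B,\theta)$ is mean-faithful.*

*(iii) Fix $B$ and two noise laws $Q_0,Q_1$ satisfying Definition 1, with $Q_1$ mean-faithful. Then $(1-t)Q_0+tQ_1$ is mean-faithful for all but finitely many $t\in[0,1]$.*

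### B.2 Identifiability conditions and main theorem

A *unit* is a maximal set $U$ of variables with the same label $D(U)$. This notion differs from the atomic units of Jin et al., which are defined through pure children. Put
$$U^\uparrow=\{w:D(w)\supsetneq D(U)\},\qquad U^\downarrow=\{w:D(w)\subsetneq D(U)\}.$$
Let $\mathrm{Ch}(U)$ be the children of members of $U$ that lie outside $U$. Labels can only shrink along edges, so $\mathrm{Ch}(U)\subseteq U^\downarrow$ and the edges between units form a DAG.

A set $J$ is *linked* to $Y$ if there are vertex-disjoint directed paths, possibly of length zero, from all members of $J$ into $Y$.

**Linkage conditions.**

- **(L1)** For all $x,y\in\mathbf X$, the set $\mathrm{An}(x)\cup\mathrm{An}(y)$ is linked to $\mathbf X$.
- **(L2)** For every unit $U$, the set $U^\uparrow$ is linked to $\mathbf X\setminus D(U)$.
- **(L3)** For every unit $U$, the set $\mathrm{Ch}(U)$ is a union of units, and $\mathrm{Ch}(U)\cup\{w\}$ is linked to $\mathbf X$ for each $w\in U^\downarrow$.

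Call $B$ *generic* if every vanishing minor of $A$ vanishes for all coefficients on $\mathcal G$. Such $B$ form an open set of full measure.

A *rival* is any mean-faithful PO-LiMIAM with the same law of $\mathbf X$. It need not be generic or satisfy any graphical condition. A rival is *minimal* if it has no more latent variables than the true model.

**Theorem 1 (Identifiability).** *Let $\mathbf X$ follow a mean-faithful PO-LiMIAM.*

*(i) Suppose the noise terms are uncorrelated with finite positive variances, and the identifiability condition and rank faithfulness of Jin et al. (2024) hold. Then the atomic units, their sizes and the causal structure among them can be recovered from the law of $\mathbf X$.*

*For (ii)–(iv), assume instead that $B$ is generic and (L1) holds.*

*(ii) The labels and sizes of all units can be computed from the spaces $S_z$ in $O(n^6)$ arithmetic operations. No rival has fewer latent variables, and every minimal rival has the same labels and sizes.*

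*(iii) All minimal rivals have the same total-effect spaces $\langle U\rangle$ if and only if (L2) holds. In that case these spaces can also be computed in $O(n^6)$ operations.*

*(iv) Assume (L2). Under (L3), the DAG among units can be recovered from the law of $\mathbf X$. If all units are single variables, this recovers $\mathcal G$ and $B$ up to the names and scales of the latent variables. For single-variable units, (L3) holds if and only if every minimal rival with a different graph has more edges.*

Part (i) is Theorem 4 of Jin et al. with independence removed. By Proposition 1, it covers their setting for almost all coefficients, provided at most one noise law is scale-finite. Parts (ii)–(iv) need only first moments, and they allow latent variables anywhere in the graph.

The two graphical regimes are not nested, because (L1) excludes latent variables with only two children. When the noise is independent, Dai et al. (2026) cover more graphs than either regime.

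For hierarchical models, the linkage conditions follow from a count of children.

**Corollary 1.** *Partition $\mathbf V$ into groups, with each measured variable alone in its group. Between two groups, let there be either no edge or all edges from one to the other. Suppose each latent group $U$ has designated child groups such that:*

- *$U$ is their only parent group;*
- *no two of them have a common descendant;*
- *after any two are removed, their total size is still at least $|U|$.*

*Then the groups are the units and (L1)–(L3) hold, whatever other edges are present.*

Thus $k+2$ pure measured leaves suffice for a latent set of size $k$, compared with $2k$ in Jin et al.

## C When the identifiability conditions are violated

Some faithfulness condition is unavoidable. Let $X_1=\varepsilon_1$ and $X_2=X_1+\varepsilon_2$, with i.i.d. noise. Then $\mathbb E[X_1\mid X_2]=X_2/2$, so the reversed graph also satisfies Definition 1.

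For arbitrary graphs, the regression subspaces contain all the available information about $(\mathcal G,B)$.

**Theorem 2 (Completeness).** *Let $\mathbf X$ be integrable and centered, with an everywhere positive density. A DAG with given coefficients generates this law as a PO-LiMIAM if and only if $S_z\subseteq\langle\mathrm{An}(z)\rangle$ for all $z$.*

**Corollary 2.**

*(i) For each $k\ge1$, there is a generic mean-faithful model with $k$ latent roots and $k+1$ common measured leaves whose minimal rivals do not all have the same labels. It satisfies (L2), (L3), and (L1) restricted to $x=y$. Hence (L1) cannot be weakened to single ancestor sets, and $k+2$ leaves are optimal for Theorem 1(ii).*

*(ii) Every mean-faithful model in which $\mathbf X$ has a positive density has a rival with at most $n(n-1)$ latent variables.*

Section E gives fully identified models with $n(n-1)/6$ latent variables. All our necessity statements concern the class in Definition 1. Stronger noise assumptions can identify more.

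## D Details of identification algorithm

The input is a basis of each $S_z$. Throughout this section, the model is mean-faithful and generic and satisfies (L1).

### D.1 Phase I: Finding the units

For each $z\in\mathbf X$:

1. Start with the single triple $(\{0\},S_z,\emptyset)$.
2. For each $y\in\mathbf X$ in turn, replace every triple $(F,F',D)$ by $(F,M,D\cup\{y\})$ and $(M,F',D)$, where $M=F+(F'\cap S_y)$. Discard triples whose two spaces are equal.
3. For each remaining triple, report the label $D$ and the size $\dim F'-\dim F$.

**Proposition 2.** *The run for $z$ reports exactly the units contained in $\mathrm{An}(z)$. The one with the smallest label contains $z$.*

### D.2 Phase II: Finding the total effects

For each unit $U$, compute
$$T_U=\mathbb R^{D(U)}\cap\bigcap_{z\in D(U)}S_z.$$

**Proposition 3.** *We have $T_U=\langle U\rangle\oplus(\langle U^\uparrow\rangle\cap\mathbb R^{D(U)})$. The second summand is zero if and only if (L2) holds at $U$.*

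So (L2) can be checked from the input by comparing $\dim T_U$ with $|U|$.

### D.3 Phase III: Finding the edges

Assume (L2), so that each $\langle U\rangle$ is known. For each $U$, find a union of units $J\subseteq U^\downarrow$ with the fewest variables such that
$$\langle U\rangle\subseteq\mathbb R^{U\cap\mathbf X}+\langle J\rangle. \tag{5}$$

**Proposition 4.** *Under (L3), the unique such set is $\mathrm{Ch}(U)$.*

## E Illustration of the algorithm

**Overlapping sets that influence each other.** Take latent variables $L_1,\dots,L_4$ and the edge $L_1\to L_3$. For $ij\in\{12,23,34,41\}$, give $L_i$ and $L_j$ a set $Y_{ij}$ of four common measured leaves. The sets $\{L_1,L_2\}$ and $\{L_2,L_3\}$ violate the overlap restriction of Jin et al. All labels are distinct, and each required linkage is obtained by matching the latent variables involved to unused leaves.

i. For $z\in Y_{23}$, Phase I reports the labels $\mathbf X$, $Y_{12}\cup Y_{23}$, $Y_{23}\cup Y_{34}$ and $\{z\}$, each with size one.

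ii. Intersecting the $S_z$ over $Y_{23}\cup Y_{34}$ gives $\langle L_1,L_3\rangle$. Requiring zeros outside this label leaves $\langle L_3\rangle$.

iii. Phase III expresses $a_{L_1}$ through $a_{L_3}$ and the leaves $Y_{12}\cup Y_{41}$. This recovers $L_1\to L_3$.

**Quadratically many latent variables.** For $n\ge7$ with $n\equiv1,3\pmod6$, take a Steiner triple system on $\mathbf X$, so that every pair lies in exactly one triple. Give each of its $n(n-1)/6$ triples a latent root as a common parent. No two measured variables have the same parents, and all labels are distinct.

To check (L1), let $\{x,y,w\}$ be the triple through distinct $x,y$, and link its root to $w$. The other triples through $x$ or $y$ induce two edge-disjoint perfect matchings of the remaining points. Their union consists of cycles. Orient the cycles and link each root to the head of its edge.

Condition (L2) holds because the triples through a point are otherwise disjoint. Condition (L3) holds because every $U^\downarrow$ consists of measured variables. Theorem 1 therefore recovers the whole graph.

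## F Computational complexity of the algorithm

By (L1), $|\mathrm{An}(z)|\le n$. Each run of Phase I thus holds at most $n$ triples, and there are at most $n^2$ units in total. Phases I and II each use $O(n^3)$ sums or intersections of subspaces of $\mathbb R^n$, at a cost of $O(n^3)$ each.

Phase III can search by increasing size. It takes $n^{O(d)}$ operations if $|\mathrm{Ch}(U)|\le d$ for all $U$, where $d\ge1$. These bounds assume exact subspaces. We do not prove finite-sample rates.

## G Proofs

We use four published results.

**Fact 1 (Jin et al., 2024, Theorem 4).** Let the noise terms be independent and non-Gaussian with finite variances. Assume rank faithfulness, which is a property of the graph and covariance matrix. Assume also their identifiability condition: the atomic units cover $\mathbf L$, and the unshared parts of overlapping atomic units have no influence on one another. Then their algorithm, with exact tests, returns the atomic units, their sizes and the structure among them. It accesses the data only through covariances and through tests of whether a linear combination, or a set, of measured variables is independent of a set of measured variables.

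**Fact 2 (Lindström, 1973; see Dai et al., 2026, Lemma 2).** For generic $B$, the columns of $A_{Y,J}$ are linearly independent if and only if $J$ is linked to $Y$.

**Fact 3 (Darmois–Skitovich; see Kagan et al., 1973).** If two linear forms in independent variables are independent, every variable with a nonzero coefficient in both is Gaussian.

**Fact 4 (Marcinkiewicz, 1939).** If the exponential of a polynomial is a characteristic function, the polynomial has degree at most two.

We also need two lemmas. The second uses the canonical form of Hoyer et al. (2008).

**Lemma 1.** *In a generic mean-faithful model satisfying (L1), for every nonempty $D\subseteq\mathbf X$, the columns $a_u$ with $D(u)\supseteq D$ form a basis of $\bigcap_{z\in D}S_z$.*

*Proof.* These columns lie in the intersection, and they are independent by (L1) and Fact 2. A vector in the intersection has an expansion over $\mathrm{An}(z)$ for each $z\in D$. The expansions for $x$ and $y$ coincide, since the columns of $\mathrm{An}(x)\cup\mathrm{An}(y)$ are independent. The common expansion is therefore supported on $\bigcap_{z\in D}\mathrm{An}(z)$. □

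**Lemma 2.** *Let $A'$ have a column $a'_u$ for each measured variable of $\mathcal G$ and for some of its latent variables. Suppose $a'_u$ has support exactly $D(u)$, and $A'_{zz}=1$ for $z\in\mathbf X$. Then $A'$ is the mixing matrix of a DAG with the same labels.*

*Proof.* Write $A'=[M\;N]$, where $M$ contains the measured columns. The matrix $I-M$ is nilpotent, so $M^{-1}=\sum_{j\ge0}(I-M)^j$. This inverse has unit diagonal, and its $(y,z)$ entry vanishes unless $y\in D(z)$.

Make the latent variables roots, and put $B'_{\mathbf{XX}}=I-M^{-1}$ and $B'_{\mathbf{XL}}=M^{-1}N$. Each edge $u\to y$ has $y\in D(u)\setminus\{u\}$. So the graph is acyclic and its labels are contained in the old ones. Its mixing matrix is $A'$, whose supports give the reverse containment. □

### G.1 Proof of Proposition 1

Fix $z$ and put $\alpha_u=A_{zu}$ for $u\in\mathrm{An}(z)$. Each $\alpha_u$ is nonzero for almost every $B$. If $\omega\perp S_z$, then (2) and (4) give
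$$\sum_{u\in\mathrm{An}(z)}(\omega^\top a_u)\,\mathbb E[\varepsilon_u\mid X_z]=0.$$
For (i) and (ii), it therefore suffices to show that these conditional means are linearly independent.

We first show that, for almost every $B$, the vector $\alpha$ avoids any given null cone in $\mathbb R^{\mathrm{An}(z)}$. For each $u\in\mathrm{An}(z)\setminus\{z\}$, choose a child $p(u)\in\mathrm{An}(z)$, and set the coefficients of all other edges to zero. On this family, $b_{p(u)u}=\alpha_u/\alpha_{p(u)}$ inverts the map $B\mapsto(\alpha_u)_{u\ne z}$. The polynomial map thus has surjective derivative somewhere, hence almost everywhere, so preimages of null sets are null. A null cone meets the hyperplane $\alpha_z=1$ in a null set, which proves the claim.

(i) Let $h_u$ be the germ of $\varphi_u'/\varphi_u$. For small $t$,
$$\mathbb E[\varepsilon_ue^{itX_z}]=-i\,h_u(\alpha_ut)\,\mathbb E e^{itX_z}.$$
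It suffices that the germs $h_u(\alpha_u\,\cdot)$ be linearly independent. The vectors $\alpha$ for which this fails form a cone. The cone is Borel, since dependence on a given interval is the vanishing of a Gram determinant.

Suppose $h(c\,\cdot)$ lies in a fixed finite-dimensional space for a set of $c>0$ of positive measure. Among its subsets $C$ of finite positive measure, choose one minimizing the dimension of $W=\operatorname{span}\{h(c\,\cdot):c\in C\}$. For $s$ near $1$, the set $C\cap s^{-1}C$ has positive measure, as in Steinhaus's theorem. By minimality its germs span $W$, so dilation by $s$ maps $W$ into itself. Then every positive dilation preserves $W$, and $h$ is scale-finite. Negative $c$ are handled by reflection.

Order the ancestors with the possible scale-finite one first. Its germ is nonzero because its noise is nonconstant. Each later germ avoids the span of the earlier ones for almost every value of its own $\alpha_u$. By Fubini's theorem, the exceptional cone is null.

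Now suppose a law has all moments but only finitely many nonzero cumulants $\kappa_k$. Its moment series is then the entire series of the exponential of a polynomial, so the law is Gaussian by Fact 4. A non-Gaussian law thus has infinitely many nonzero cumulants. The sequences $(\kappa_kc^{k-1})_k$, $c>0$, then span an infinite-dimensional space. Up to fixed nonzero factors, they are the Taylor coefficients of $h(c\,\cdot)$, so the law is not scale-finite.

(ii) At $\theta=0$, the joint cumulant of $\varepsilon_u$ and $k-1$ copies of $X_z$ is $\kappa_k(\varepsilon_u)\alpha_u^{k-1}$. Choose distinct orders $k_u\ge2$ with $\kappa_{k_u}(\varepsilon_u)\ne0$, giving order two to the Gaussian term if there is one. The homogeneous polynomial
$$\det\big[\kappa_{k_v}(\varepsilon_u)\alpha_u^{k_v-1}\big]_{u,v\in\mathrm{An}(z)}$$
is nonzero, because different permutations give different monomials. It is therefore nonzero at some $B$.

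Each of these cumulants is a combination of the moments $\mathbb E[\varepsilon_uX_z^j]$, with coefficients that do not depend on $u$. Hence some minor of order $|\mathrm{An}(z)|$ of this moment matrix is a nonzero polynomial in $(B,\theta)$. Outside its zero set, the conditional means are linearly independent.

(iii) Mixtures preserve Definition 1. Choose bounded $g_j$ such that the vectors $\mathbb E_{Q_1}[\mathbf Xg_j(X_z)]$ form a basis of $\langle\mathrm{An}(z)\rangle$. Under the mixture, some maximal minor of these vectors is a polynomial in $t$ that is nonzero at $t=1$. □

### G.2 Proof of Proposition 2

We prove the following invariant. After processing $Y\subseteq\mathbf X$, each triple has the form $(\langle J\rangle,\langle J'\rangle,D)$, where $J\subsetneq J'\subseteq\mathrm{An}(z)$ and
$$J'\setminus J=\{u\in\mathrm{An}(z):D(u)\cap Y=D\}.$$
Moreover, these differences partition $\mathrm{An}(z)$.

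The invariant holds initially by mean faithfulness. The columns of $\mathrm{An}(z)\cup\mathrm{An}(y)$ are independent, so processing $y$ gives
$$M=\big\langle J\cup(J'\cap\mathrm{An}(y))\big\rangle.$$
This splits $J'\setminus J$ according to whether $y\in D(u)$, and exactly the empty parts are discarded.

When $Y=\mathbf X$, the parts are the units in $\mathrm{An}(z)$, and their sizes are the differences of dimensions. Every ancestor $u$ of $z$ has $D(u)\supseteq D(z)$, which gives the last claim. □

### G.3 Proof of Proposition 3

By Lemma 1, $\bigcap_{z\in D(U)}S_z=\langle U\rangle\oplus\langle U^\uparrow\rangle$. Since $\langle U\rangle\subseteq\mathbb R^{D(U)}$, intersecting with $\mathbb R^{D(U)}$ gives the formula. Its second summand is zero exactly when the independent columns of $U^\uparrow$ remain independent on the rows outside $D(U)$. By Fact 2, this is (L2) at $U$. □

### G.4 Proof of Proposition 4

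Applying (1) to the members of $U$ in reverse causal order shows that $\mathrm{Ch}(U)$ satisfies (5).

Let $J\subseteq U^\downarrow$ satisfy (5), and put $F=\mathbb R^{U\cap\mathbf X}+\langle J\rangle$. Take an edge $u\to c$ with $u\in U$ and $c\notin U$. By (1) and (5),
$$\sum_{v\in\mathrm{Ch}(u)\setminus U}b_{vu}a_v\in F. \tag{6}$$

Change $b_{cu}$ slightly, keeping $B$ generic. Condition (5) says that $A_{\mathbf X\setminus U,\,J\cup U}$ and $A_{\mathbf X\setminus U,\,J}$ have equal rank. So (5) persists, and with it (6). No path starting in $U^\downarrow$ visits $u$, so neither $F$ nor the columns in (6) change. Subtracting the two versions of (6) gives $a_c\in F$.

If $z\in U$ is measured, every column of $U^\downarrow$ vanishes at $z$, since $z\in D(w)$ implies $D(w)\supseteq D(U)$. Hence $a_c\in\langle J\rangle$. This proves $\langle\mathrm{Ch}(U)\rangle\subseteq\langle J\rangle$.

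By (L3), the columns of $\mathrm{Ch}(U)$ are independent, so $|J|\ge|\mathrm{Ch}(U)|$. If equality holds, the two spans agree. Any $w\in J\setminus\mathrm{Ch}(U)$ would then contradict (L3), so $J=\mathrm{Ch}(U)$. □

### G.5 Proof of Theorem 1

(i) Form a second model with the same $\mathcal G$, $B$ and noise variances, but with independent centered uniform noise. It has the same covariance matrix and satisfies the assumptions of Fact 1.

In the second model, $\omega^\top\mathbf X$ is independent of $(X_z)_{z\in Z}$ exactly when
$$\omega^\top a_u=0\quad\text{for all }u\in\textstyle\bigcup_{z\in Z}\mathrm{An}(z). \tag{7}$$
Sufficiency holds because no noise term is shared. Necessity follows from Fact 3 and $A_{zu}\ne0$. Likewise, a measured set is independent of $Z$ exactly when each of its coordinate vectors satisfies (7).

In the original model, (4) and mean faithfulness show that (7) is equivalent to $\mathbb E[\omega^\top\mathbf X\mid X_z]=0$ for every $z\in Z$. Run the algorithm of Jin et al. with these conditional-mean tests in place of its independence tests. It receives the same covariances and the same answers as in the second model, so Fact 1 applies to its output.

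(ii) Proposition 2 and Section F give the computation. Now consider a rival, whose objects carry primes.

For each of its variables $w$, mean faithfulness gives $a'_w\in\bigcap_{z\in D'(w)}S_z$. By Lemma 1, $a'_w=Ac_w$ for some $c_w\in\mathbb R^{\mathbf V}$ supported on $\{u:D(u)\supseteq D'(w)\}$.

Fix $z$. The vectors $c_w$ with $w\in\mathrm{An}'(z)$ lie in $\mathbb R^{\mathrm{An}(z)}$. The map $A$ is injective on this space, and their images span its image $S_z$. So they span $\mathbb R^{\mathrm{An}(z)}$. Consequently $|\mathrm{An}'(z)|\ge|\mathrm{An}(z)|$, and the matrix $C=(c_w)$ has rank $|\mathbf V|$. Thus $|\mathbf V'|\ge|\mathbf V|$.

For a minimal rival, $C$ is square and invertible. A nonzero term of its determinant gives a bijection $\pi$ with $D(\pi w)\supseteq D'(w)$. All these containments are equalities, because
$$\sum_w|D'(w)|=\sum_z|\mathrm{An}'(z)|\ge\sum_z|\mathrm{An}(z)|=\sum_u|D(u)|.$$
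In both models, $z$ belongs to the unit with the smallest label containing $z$. So the correspondence of units also respects the measured variables.

(iii) Assume (L2). In a minimal rival, the columns with label $D(U)$ lie in $T_U$, which equals $\langle U\rangle$ by Proposition 3. There are $|U|$ of them. They are independent because, for $z\in D(U)$, the columns of $\mathrm{An}'(z)$ span $S_z$ and number $\dim S_z$. Hence they span $\langle U\rangle$. Section F gives the cost.

Suppose instead that (L2) fails at $U$. Proposition 3 gives a nonzero $v=\sum_{w\in U^\uparrow}\lambda_wa_w$ in $\mathbb R^{D(U)}$, with $v\notin\langle U\rangle$. Choose $u\in U$ and a small $t\ne0$, and put
$$a'_u=a_u+tv,\qquad\varepsilon'_w=\varepsilon_w-t\lambda_w\varepsilon_u\quad(w\in U^\uparrow).$$
Leave all other columns and noise terms unchanged. Then $A'\varepsilon'=A\varepsilon$, and (2) still holds because $D(u)\subseteq D(w)$.

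The column supports are unchanged for small $t$. The ancestor spans are unchanged because every $\mathrm{An}(z)$ containing $u$ contains $U^\uparrow$. If $u$ is measured, rescale $a'_u$ and $\varepsilon'_u$ reciprocally to make $A'_{uu}=1$. Lemma 2 now gives a minimal rival with a different space for $U$.

(iv) Propositions 2–4 recover the DAG among units. For single-variable units, they also give each column up to scale. Measured columns are fixed by $A_{zz}=1$, and rescaling a latent column amounts to rescaling that variable. Equation (1) then determines $B$, because the child columns are independent.

A minimal rival has the same labels and, up to scale, the same columns. So each of its child sets lies in the corresponding $U^\downarrow$ and satisfies (5). Under (L3), Proposition 4 shows that it has more edges unless its graph is $\mathcal G$.

Conversely, suppose (L3) fails at $\{u\}$. Then the columns of some $\mathrm{Ch}(u)\cup\{w\}$, with $w\in\{u\}^\downarrow$, satisfy a nontrivial relation. Since $a_w\ne0$, the relation involves some child $c$. Adding a multiple of it to (1) removes $u\to c$ and adds at most the edge $u\to w$.

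All edges still strictly shrink the old labels, so the new graph is acyclic and no label grows. The same columns satisfy its recursion (1), so the mixing matrix is unchanged and no label shrinks. With the original noise, this is a minimal rival with a different graph and no more edges. □

### G.6 Proof of Corollary 1

The groups form a DAG, and members of a group share a label. The designated edges form a forest whose leaves are measured. If $W'$ lies below $W$ in this forest, then

$(*)$ every ancestor group of $W'$ lies on the forest path from $W$ or is an ancestor of $W$.

For a latent group $U$, choose forest leaves below two different designated children. By $(*)$, their common ancestor groups are exactly $U$ and its ancestors. Hence $D(W)\supseteq D(U)$ if and only if $W$ is $U$ or an ancestor of $U$. For measured $U$, the same equivalence is immediate. So the groups are the units, and $U^\uparrow$ and $U^\downarrow$ consist of the strict ancestor and descendant groups.

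To link a set $Z$ to $\mathbf X$, declare some groups *closed*, including all that meet $Z$. Route the latent members of $Z$ down designated edges without entering a closed group. This is possible if each starting or visited latent group $W$ has at most two closed designated children. Indeed, $W$ carries at most $|W|$ paths, and its open designated children have room for them. Each open group is entered only from its unique parent, so the paths are disjoint.

For (L1), close the groups in $\mathrm{An}(x)\cup\mathrm{An}(y)$. Each of the two ancestor sets contains at most one designated child of any group.

For (L2), close $U$ and its ancestors. At most one designated child of any group is closed. By $(*)$, the paths from $U^\uparrow$ end outside $D(U)$.

For (L3), $\mathrm{Ch}(U)$ is a union of groups. Close these groups and the group of $w$. Every starting or visited group differs from $U$, so none of its designated children is a child of $U$. At most one of them is therefore closed. □

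### G.7 Proof of Theorem 2

Necessity follows from (2). For sufficiency, let $m_z=\mathbb E[\mathbf X\mid X_z]$. By (4), it lies in $S_z$ almost surely. Choose a linear map $R_z:S_z\to\mathbb R^{\mathrm{An}(z)}$ with $AR_zs=s$. The measured part of $(I-B)^{-1}R_zm_z$ is $m_z$. Denote its latent part by $f_z(X_z)$, which is integrable and centered.

Let $p$ be the joint density and $p_y$ its marginals. Define the latent variables by
$$\mathbf L=\frac{\prod_yp_y(X_y)}{p(\mathbf X)}\sum_yf_y(X_y).$$
The density ratio turns expectations into integrals under the product of the marginals. So $\mathbf L$ is integrable and centered. For bounded $g$, the terms with $y\ne z$ integrate to zero, giving
$$\mathbb E[\mathbf Lg(X_z)]=\mathbb E[f_z(X_z)g(X_z)].$$
Thus $\mathbb E[\mathbf V\mid X_z]=(I-B)^{-1}R_zm_z$. The noise $\varepsilon=(I-B)\mathbf V$ then satisfies $\mathbb E[\varepsilon\mid X_z]=R_zm_z\in\mathbb R^{\mathrm{An}(z)}$, which is (2). □

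### G.8 Proof of Corollary 2

(i) Use independent Laplace noise and generic mean-faithful coefficients, which exist by Proposition 1. The density of $\mathbf X$ is positive. For each leaf $z$, the roots can be matched to the other $k$ leaves. This gives (L2), the restricted (L1), and $S_z=\mathbb R^{\mathbf X}$. Condition (L3) holds because every $U^\downarrow$ consists of measured variables.

Add an edge between two leaves and choose any generic coefficients. All ancestor spans remain $\mathbb R^{\mathbf X}$, so Theorem 2 gives a minimal rival. The added edge changes a label.

(ii) For each $z$, extend $a_z$ to a basis of $S_z$ using columns of $\mathrm{An}(z)$. Keep these columns and all measured columns. At most $n(n-1)$ latent columns remain, and all ancestor spans are unchanged. Lemma 2 and Theorem 2 give the rival. □

## H Notations and Terms

| Notation / Term | Description | Initially used |
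|---|---|---|
| $D(u)$ | Label: the measured descendants of $u$, including $u$ if measured | B.1 |
| $a_u$, $\langle J\rangle$ | Total-effect column; span of the columns of $J$ | B.1 |
| $S_z$ | Regression subspace | Definition 2 |
| Unit | Maximal set of variables with one label | B.2 |
| $U^\uparrow$, $U^\downarrow$ | Variables whose labels strictly contain, or are strictly contained in, $D(U)$ | B.2 |
| Rival | Mean-faithful model with the same observed law | B.2 |
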